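\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\ip}{\operatorname{ip}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\dist}{\operatorname{dist}}

\title{Deep Equilibrium Mirror Descent is universal:\\ one regularizer for all Poisson imaging problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Equilibrium Mirror Descent (DEQ-MD) reconstructs an image by descending the sum of a Kullback--Leibler fidelity and a neural regularizer. The regularizer receives neither the data nor the forward operator. We determine which estimators this model can approximate: they are exactly the measurable functions of the initialization and of the likelihood, taken up to a constant factor. Moreover, for every image prior and every bound on the photon budget, one softplus regularizer brings randomly initialized DEQ-MD arbitrarily close to the Bayes risk, uniformly over all non-negative forward operators and all doses within the budget. Global minimizers cannot achieve this with any regularizer, and neither can critical points when the weak convexity modulus is bounded. The positive results follow from a simulation theorem. It converts any finite-precision first-order reconstruction scheme of size $S$, with $Q$ gradient calls on $n$ pixels and a fixed number of channels, into a regularizer of size $O(S)+\widetilde O(Qn)$ whose forward pass returns the same output in polynomially many iterations. As a consequence, empirical risk minimization over such models is universally consistent.
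\end{abstract}

\section{Introduction}

Microscopes, telescopes and emission tomographs count photons. Their measurements of an image $x\in[0,1]^n$ are described by
\begin{equation}\label{eq:model}
y\sim\operatorname{Poiss}(Ax),
\end{equation}
where $A\in\R^{m\times n}_{\ge0}$ has non-zero rows $a_1,\dots,a_m$. We absorb the dose into $A$, so a change of noise level is a rescaling of $A$. Up to a constant, the negative log-likelihood is
\begin{equation}
\KL(y,Ax)=\sum_{i=1}^m y_i\log\frac{y_i}{(Ax)_i}+(Ax)_i-y_i .
\end{equation}
Variational methods add a regularizer $R$ to this fidelity and run a descent algorithm on the sum. Their appeal is modularity: the fidelity describes the instrument, $R$ describes the images, and the same $R$ should serve when the instrument changes.

\medskip
Regularizers are now commonly learned; see \cite{MN} for a survey. Deep Equilibrium models (DEQs) \cite{Bai,Gilton} train the limit of an iteration to have small mean squared error, and in \cite{Zou} this iteration descends an explicit energy. Building on relative smoothness \cite{BBT} and Bregman Plug-and-Play \cite{Hurault}, Daniele, Villa, Vaiter and Calatroni \cite{DVVC} introduced DEQ-MD, which runs Mirror Descent on $\KL(y,A\cdot)+R$ with $R$ a non-convex softplus network. They give up contractivity, noting that it may restrict expressivity, and they accept multiple equilibria. In their experiments a trained regularizer remains useful at other doses and for super-resolution. A single regularizer for all operators is also the empirical goal of \cite{TDV}.

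Two questions are left open. How much accuracy is lost by requiring the reconstruction to come from an explicit regularizer? How much more is lost by using one regularizer for every problem?

\medskip
The benchmark for both questions is the posterior mean. For Gaussian denoising, Gribonval \cite{Grib} proved that it minimizes a penalized least squares functional. Gribonval and Machart \cite{GM} extended this to linear inverse problems, with a penalty that depends on the operator and on the noise. Gribonval and Nikolova \cite{GN} studied other noise models and asked about the Kullback--Leibler fidelity. The optimal Tikhonov regularizer of \cite{Alberti} does not depend on the operator, but it yields only the best affine estimator. These works concern global minimizers. Expressivity results for implicit networks, such as \cite{Liu}, allow a general layer that takes the data as an input. They do not apply to DEQ-MD, where the only trainable object is a scalar function of the image.

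\paragraph{Contribution}
We show that both losses can be made arbitrarily small, and that multiple equilibria are the reason. Section~\ref{sec:model} recalls the model. Section~\ref{sec:limits} gives elementary lower bounds for global minimizers and for weakly convex regularizers. Section~\ref{sec:main} contains the main results:
\begin{itemize}
\item Theorem~\ref{thm:sim} turns any finite-precision first-order scheme, for instance an unrolled network \cite{Monga}, into a regularizer of comparable size. No variable is added to the image and the iteration of \cite{DVVC} is unchanged.
\item Theorem~\ref{thm:closure} identifies the closure of the model. Its only constraint is the likelihood principle \cite{BW}.
\item Theorem~\ref{thm:bayes} gives one regularizer that is nearly Bayes optimal for all Poisson problems within a photon budget.
\end{itemize}
Section~\ref{sec:concl} discusses what these existence results leave open.

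The construction borrows three devices. Registers that are updated in turn under a clock go back to Branicky \cite{Branicky}, storage in the digits of a real variable is used in \cite{SS}, and digit extraction by small networks is from \cite{BMM}. Related in spirit are the universality of Newtonian potential wells \cite{Tao}, that of stochastic gradient training \cite{AS}, and the encoding of search problems in gradient descent \cite{FGHS}. In those works the state space or the entire objective is designed. Here an unknown fidelity acts on every coordinate and must be measured through that action, the starting point is not ours to choose, and every pixel used for the computation must end at its reconstructed value.

\smallskip
Facts about networks are collected in Appendix~\ref{app:nets}. The longer proofs are in Appendices~\ref{app:sim} and~\ref{app:rest}.

\section{Deep Equilibrium Mirror Descent}\label{sec:model}

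Throughout, $n\ge6$ and $\varepsilon\in(0,1)$.

\subsection{The regularizer}
A \emph{network} is a finite directed acyclic graph in which each node computes an affine function of earlier nodes, possibly followed by an activation. Its \emph{size} is the number of nodes and edges. ReLU networks use $\sigma(t)=\max(t,0)$. Softplus networks use
\[
\sigma_\beta(t)=\beta^{-1}\log(1+e^{\beta t})
\]
and are real analytic. Since $\sigma_\beta(t)=\sigma_1(\beta t)/\beta$, rescaling the weights converts any $\beta$ into any other, including the value $100$ used in \cite{DVVC}. A \emph{softplus regularizer} is a softplus network $R:\R^n\to\R$.

\subsection{The forward pass}
Let $f\in C^2(\R^n_{>0})$ be a fidelity, such as $\KL(y,A\cdot)$, and let $\Psi=f+R$. Mirror Descent with Burg's entropy $h(x)=-\sum_j\log x_j$, step $\tau>0$ and initialization $x^0\in(0,1]^n$ reads, componentwise,
\begin{equation}\label{eq:md}
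x^{k+1}=\Pi_{[0,1]^n}\left(\frac{x^k}{1+\tau x^k\nabla\Psi(x^k)}\right).\tag{DEQ-MD}
\end{equation}
We write $x^\infty$ for the limit, and set $x^\infty=0$ if some denominator is not positive or the limit does not exist. The backtracking rule of \cite{DVVC} leaves $\tau$ unchanged whenever
\begin{equation}\label{eq:bt}
\Psi(x^k)-\Psi(x^{k+1})\ge\tau^{-1}D_h(x^{k+1},x^k),
\end{equation}
where $D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$.

\begin{definition}[Reaching a target]
The forward pass \emph{$\varepsilon$-reaches} $T\in[0,1]^n$ if all denominators are positive, all steps satisfy \eqref{eq:bt}, and the iterates converge linearly to a point $x^\infty\in(0,1)^n$ with
\[
\nabla\Psi(x^\infty)=0,\qquad\nabla^2\Psi(x^\infty)\succ0,\qquad\|x^\infty-T\|_\infty\le\varepsilon .
\]
\end{definition}

Our positive results therefore hold both for the constant step $\tau$ and for backtracking started at $\tau$. They include convergence, and they do not use the convergence theory of \cite{DVVC}.

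\subsection{Excess risk}
Let $\mu$ be a probability measure on $[0,1]^n$, let $X\sim\mu$, and let $y\sim\operatorname{Poiss}(AX)$. If $\hat x$ depends only on $y$, $A$ and independent randomness, its excess risk is
\[
\mathcal E_A(\hat x):=\E\|\hat x-X\|_2^2-\E\|\E[X|y]-X\|_2^2=\E\|\hat x-\E[X|y]\|_2^2 .
\]
For $P>0$, let $\mathcal A_P$ be the set of all non-negative matrices with $n$ columns, any number of non-zero rows, and $\sum_{i,j}A_{ij}\le P$. Thus $P$ bounds the expected photon count of the white image.

\begin{remark}[Changing the dose]
In \cite{DVVC}, a regularizer trained at dose $\alpha$ receives the weight $\alpha/\alpha'$ at dose $\alpha'$. When the counts are divided by the dose,
\[
\alpha'\Big(\KL(y/\alpha',Ax)+\frac{\alpha}{\alpha'}R(x)\Big)=\KL(y,\alpha'Ax)+\alpha R(x).
\]
The rule thus adds a fixed regularizer to the exact negative log-likelihood, which is the setting studied here.
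\end{remark}

\section{Limits of global minimizers and of weak convexity}\label{sec:limits}

Recall that $R$ is $\rho$-weakly convex if $R+\frac\rho2\|\cdot\|_2^2$ is convex. The classical monotonicity of minimizers gives an obstruction even for the uniform prior.

\begin{proposition}[Non-convexity is necessary]\label{prop:lower}
Let $\mu$ be uniform on $[0,1]^n$ and $P\ge4$. There is an absolute constant $c_*>0$ such that:
\begin{enumerate}
\item for any $R:[0,1]^n\to\R$, an estimator that returns global minimizers of $\KL(y,A\cdot)+R$ has $\sup_{A\in\mathcal A_P}\mathcal E_A\ge c_*$;
\item for any $\rho$-weakly convex $R\in C^1$, any step and any initialization rule, $\sup_{A\in\mathcal A_P}\mathcal E_A(x^\infty)\ge c_*(1+\rho)^{-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Retraining does not rescue global minimizers]
Let $A=I$, as in the question of \cite{GN}. Let $\mu$ be uniform on two images whose first two pixels are $(\frac14,\frac14)$ and $(\frac12,\frac34)$, all other pixels being $\frac12$. The posterior mean starts with $(\frac{1+p}4,\frac{1+2p}4)$, where $p$ is the posterior weight of the second image. The data $y=(3,0,0,\dots)$ and $y'=(0,2,0,\dots)$ have odds $8e^{-3/4}$ and $9e^{-3/4}$, so $\frac12<p<p'$.

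Put $\varphi(x)=2\log x_2-3\log x_1$. Adding the two optimality inequalities shows that positive global minimizers $x,x'$ for these data satisfy $\varphi(x)\le\varphi(x')$. Along the posterior means, however,
\[
\frac{d\varphi}{dp}=\frac{1-2p}{(1+p)(1+2p)}<0\qquad(p>\tfrac12).
\]
Hence $x$ and $x'$ cannot both be close to the posterior means. The excess risk on this single problem has a positive lower bound independent of $R$.
\end{remark}

\section{Expressivity theory}\label{sec:main}

\subsection{Simulation of first-order schemes}

For $\delta\in(0,1)$ and $G\ge1$, let $\mathcal F(\delta,G)$ be the set of $f\in C^2(\R^n_{>0})$ such that
\[
|\partial_jf|\le G\quad\text{and}\quad\sum_l|\partial_j\partial_lf|\le G\qquad\text{on }[\delta/2,1]^n,\ \text{for all }j.
\]
On this box $\langle a_i,x\rangle\ge\delta\|a_i\|_1/2$. Hence $\KL(y,A\cdot)\in\mathcal F(\delta,G)$ whenever $A\in\mathcal A_P$ and $G\ge P+4\|y\|_1/\delta^2$.

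The next definition describes an algorithm with $c$ image-sized channels of memory and $Q$ adaptive gradient calls, working at resolution $1/N$.

\begin{definition}[First-order scheme]\label{def:scheme}
Let $N\ge2$, $c\ge1$, $Q\ge1$ and $\delta N$ be integers. A \emph{word} is a vector $w\in\{0,\dots,N\}^{cn}$ whose first $n$ entries are at least $\delta N$. Its \emph{query point} and its \emph{reading} of $f\in\mathcal F(\delta,G)$ are
\[
q(w)=\frac{(w_1,\dots,w_n)}N,\qquad
\zeta_j(w)=\frac{N-1}2\Big(1+\frac{\partial_jf(q(w))}G\Big)+\frac{w_{cn}}N\in[0,N].
\]
A \emph{scheme} consists of ReLU networks $\mathcal N_0,\dots,\mathcal N_Q$. The network $\mathcal N_0$ maps $\{0,\dots,N\}^n$ to words, and the others map a word and an element of $\{0,\dots,N\}^n$ to a word. On the input $(f,x^0)$ the scheme computes
\[
w^0=\mathcal N_0(\lfloor Nx^0\rfloor),\qquad w^t=\mathcal N_t\big(w^{t-1},\lfloor\zeta(w^{t-1})\rfloor\big)\quad(1\le t\le Q)
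\]
and outputs $q(w^Q)$. The input is \emph{$\gamma$-safe} if each of the $n(Q+1)$ numbers rounded in this computation has fractional part at most $1-\gamma$.
\end{definition}

Every input is $\gamma$-safe for small enough $\gamma$. The entry $w_{cn}$ lets a scheme shift its rounding thresholds, which we will use to make safety likely for each fixed $f$.

\begin{theorem}[Simulation]\label{thm:sim}
Consider a scheme of total size $S$, and let $\gamma\in(0,1)$. There are a softplus regularizer $R$ and a step $\bar\tau>0$ with
\[
\operatorname{size}(R)\le C\big(S+c^2Qn\log(NQ/\gamma)\big),\qquad 1/\bar\tau\le G\,(nQN^c/\gamma)^C,
\]
where $C$ is an absolute constant, such that the following holds. For every $\gamma$-safe input $(f,x^0)\in\mathcal F(\delta,G)\times[\delta,1]^n$ and every $\tau\in(0,\bar\tau]$, the forward pass $(1/N)$-reaches the output $q(w^Q)$. Moreover, $\|x^k-q(w^Q)\|_\infty\le1/N$ for all $k\ge1/\tau$.
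\end{theorem}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

The proof uses each pixel at three scales. The leading digits hold the query point and the middle digits hold the memory. The last digits hold the displacement of the pixel in a stiff quadratic well, which is proportional to $\partial_jf$. This is how a function of $x$ alone reads the data. The memory is passed around six groups of pixels, so it survives while any one group moves. The regularizer is a soft minimum of one potential per instruction, and each potential drives two pixels to the position that activates the next one.

We next apply the theorem to real-valued unrolled networks
\[
\bar w^t=\Phi_t\big(\bar w^{t-1},\nabla f(\bar q^{\,t-1})\big),\qquad1\le t\le Q .
\]
Here the states lie in $\mathcal W=[\delta,1]^n\times[0,1]^{(c-1)n}$, the state $\bar w^0$ is fixed, $\bar q^{\,t}$ is the first block of $\bar w^t$, and the $\Phi_t:\mathcal W\times\R^n\to\mathcal W$ are ReLU networks. We call the network \emph{$\Lambda$-stable}, with $\Lambda\ge1$, if for all $f\in\mathcal F(\delta,G)$ and $e>0$, errors of sup norm at most $e$ in every gradient and every state (within $\mathcal W$) change $\bar q^{\,Q}$ by at most $\Lambda e$. Such a $\Lambda$ always exists, because the $\Phi_t$ are Lipschitz.

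\begin{corollary}[Unrolled networks are regularizers]\label{cor:unroll}
Consider a $\Lambda$-stable unrolled network of size $S$, with $Q\le n$ and $1/\delta\in\mathbb N$. Put $H=n\Lambda G/(\delta\varepsilon)$. There are a softplus regularizer of size $O(S+c^2Qn\log H)$ and a step $\bar\tau\ge H^{-O(c)}$ with the following property. For every $f\in\mathcal F(\delta,G)$ and $\tau\le\bar\tau$, the forward pass from a uniform $x^0\in(0,1]^n$ $\varepsilon$-reaches $\bar q^{\,Q}$ with probability at least $1-\varepsilon-n\delta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:unroll}.
\end{proof}

\begin{remark}[Other parameterizations and geometries]
The second parameterization in \cite{DVVC} is $\frac12\|x-\mathcal D(x)\|_2^2$ with $\mathcal D$ a network. The choice $\mathcal D(x)=x-(b+R(x)/b)(1,0,\dots,0)$ gives $b^2/2+R+R^2/(2b^2)$. Up to a constant, this tends to $R$ in $C^2([0,1]^n)$ as $b\to\infty$. The proof tolerates small $C^2$ errors (Lemma~\ref{lem:active}), so the results also hold in this form. It uses Burg's entropy only through a bounded diagonal preconditioner (Proposition~\ref{prop:dyn}), so the same regularizers work for projected Gradient Descent.
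\end{remark}

\subsection{The closure of the model}

Let $(f,x^0)$ be a random element of $C^2(\R^n_{>0})\times(0,1]^n$ with an arbitrary joint law. The operator, the dose and the noise model may all be random. The initialization may depend on the data, so the four initializations of \cite{DVVC} are covered once clipped into $(0,1]^n$. Let
\[
\mathcal G=\sigma\big(x^0,\ \nabla f(q):q\in(0,1]^n\big).
\]
This $\sigma$-algebra records the initialization and the likelihood $e^{-f}$ up to a constant factor.

\begin{theorem}[The likelihood principle is the only constraint]\label{thm:closure}
For a random vector $T\in[0,1]^n$ on the same probability space, the following are equivalent.
\begin{enumerate}
\item $T$ is almost surely equal to a $\mathcal G$-measurable vector.
\item For every $\varepsilon$ there are a softplus regularizer and $\bar\tau>0$ such that, outside an event of probability at most $\varepsilon$, the forward pass $\varepsilon$-reaches $T$ for every $\tau\le\bar\tau$.
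\end{enumerate}
In the second statement the weights can be chosen rational.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closure}.
\end{proof}

\begin{remark}[What an explicit energy certifies]
The target $T$ may be discontinuous in the data or may fit them poorly. If it does not depend on $x^0$, independent random initializations still give nearly the same image with high probability. Energy decrease, convergence to a strict local minimizer and agreement between initializations therefore imply neither stability nor data consistency. Such guarantees need quantitative restrictions on $R$.
\end{remark}

\subsection{One regularizer for all operators and doses}

With random initialization, the approximation becomes uniform over the problem.

\begin{proposition}[Uniform approximation]\label{prop:unif}
Let $\Theta$ be a compact metric space. Let $f_\vartheta\in C^2(\R^n_{>0})$, $\vartheta\in\Theta$, have gradients and Hessians that are jointly continuous in $(\vartheta,x)$. Let $T:\Theta\to[0,1]^n$ be continuous, with $T(\vartheta)=T(\vartheta')$ whenever $\nabla f_\vartheta=\nabla f_{\vartheta'}$ on $(0,1]^n$. For every $\varepsilon$ there are a softplus regularizer and $\bar\tau>0$ such that, for every $\vartheta$ and $\tau\le\bar\tau$, the forward pass from a uniform $x^0\in(0,1]^n$ $\varepsilon$-reaches $T(\vartheta)$ with probability at least $1-\varepsilon$.
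\end{proposition}
\begin{proof}
See Appendix~\ref{app:unif}.
\end{proof}

\begin{theorem}[Simultaneous Bayes optimality]\label{thm:bayes}
Let $\mu$ be any probability measure on $[0,1]^n$ and let $P>0$. Let $x^0$ be uniform on $(0,1]^n$ and independent of $(X,y)$. For every $\varepsilon$ there are a softplus regularizer and $\bar\tau>0$ such that, for every $A\in\mathcal A_P$ and $\tau\le\bar\tau$, the forward pass with fidelity $\KL(y,A\cdot)$ $\varepsilon$-reaches $\E[X|y]$ with probability at least $1-\varepsilon$. In particular,
\[
\sup_{A\in\mathcal A_P}\mathcal E_A(x^\infty)\le2n\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $\vartheta=(b,\hat a_1,\dots,\hat a_k)$, where $b\in[0,P]^n$, $k\ge0$ and the $\hat a_l$ lie in the unit simplex. Define
\[
\ell_\vartheta(x)=e^{-\langle b,x\rangle}\prod_{l=1}^k\langle\hat a_l,x\rangle,\qquad f_\vartheta=-\log\ell_\vartheta,\qquad
\mathcal Z(\vartheta)=\int\ell_\vartheta\,d\mu .
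\]
To a pair $(A,y)$ we associate $b=A^\top\mathbf 1$ and the rows $a_i/\|a_i\|_1$, each repeated $y_i$ times. Then $k=\|y\|_1$, the difference $\KL(y,A\cdot)-f_\vartheta$ is constant, and $y$ has probability
\[
\mathcal Z(\vartheta)\prod_i\frac{\|a_i\|_1^{y_i}}{y_i!}.
\]
Summing over $y$ gives $\mathbb P(\mathcal Z(\vartheta)<z)\le ze^P$ for every $z>0$. Also $\E\|y\|_1\le P$. Hence, for every $A\in\mathcal A_P$, with probability at least $1-\varepsilon/2$ the parameter belongs to
\[
\Theta=\{\vartheta:\ k\le4P/\varepsilon,\ \mathcal Z(\vartheta)\ge\varepsilon e^{-P}/4\}.
\]
This set is a finite disjoint union of compact sets and does not depend on $A$.

The posterior mean $T(\vartheta)=\mathcal Z(\vartheta)^{-1}\int x\,\ell_\vartheta(x)\,d\mu(x)$ is continuous on $\Theta$. If $\nabla f_\vartheta=\nabla f_{\vartheta'}$ on $(0,1]^n$, then $\ell_\vartheta$ and $\ell_{\vartheta'}$ are proportional there, and by continuity on $[0,1]^n$. Thus $T(\vartheta)=T(\vartheta')$. Proposition~\ref{prop:unif}, applied with $\varepsilon/2$, proves the first claim. The second follows from $\mathcal E_A(x^\infty)\le n\varepsilon^2+n\varepsilon$.
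\end{proof}

For the uniform prior and $P\ge4$, Proposition~\ref{prop:lower} shows that the weak convexity modulus of any such regularizer must diverge as $\varepsilon\to0$. It also shows that replacing the forward pass by exact global minimization of the same energy makes the worst-case excess risk larger once $\varepsilon$ is small.

\subsection{Consistency of training}

Let $A$ be a random operator independent of $X\sim\mu$, and let $y\sim\operatorname{Poiss}(AX)$. Let $x^0\in(0,1]^n$ be a measurable function of $(A,y)$ and of independent randomness. Enumerate the pairs $(R,\tau)$ with rational weights and rational step. Given $J$ independent copies of $(A,X,y,x^0)$, select among the first $J$ pairs one that minimizes the empirical mean of $\|x^\infty-X\|_2^2$. This is the training loss of \cite{DVVC}.

\begin{corollary}[Universal consistency]
As $J\to\infty$, the risk of the selected model converges almost surely to the Bayes risk $\E\|\E[X|A,y]-X\|_2^2$.
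\end{corollary}
\begin{proof}
The likelihood divided by its value at $\mathbf 1$ equals $e^{f(\mathbf 1)-f(x)}$ on $(0,1]^n$ and is continuous on $[0,1]^n$. Hence $\E[X|A,y]$ is $\mathcal G$-measurable. By Theorem~\ref{thm:closure}, the infimum of the risks in the list is the Bayes risk. The loss lies in $[0,n]$. By Hoeffding's inequality, with probability at least $1-J^{-2}$ the first $J$ empirical risks are all within $n\sqrt{\log(2J^3)/(2J)}$ of their means. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

A learned regularizer, combined with the descent algorithm that selects its equilibrium, can approximate every estimator that obeys the likelihood principle. In particular, neither an explicit energy nor its reuse across operators and doses forces a loss of accuracy. A loss does appear if one insists on global minimizers or bounds the non-convexity.

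These are approximation results. Our networks are not convolutional, their weights are large, and the polynomial bounding $1/\bar\tau$ has high degree. Their size is controlled in Theorem~\ref{thm:sim} and Corollary~\ref{cor:unroll}, but not for the arbitrary priors of Theorem~\ref{thm:bayes}. We do not claim that Jacobian-free training finds them. It remains to determine the best excess risk at a given weak convexity modulus, for which Proposition~\ref{prop:lower} gives a lower bound.

\appendix

\section{Definitions and results on networks}\label{app:nets}

For a ReLU network $D$, let $D^\beta$ be the network obtained by replacing $\sigma$ with $\sigma_\beta$. We have $|\sigma_\beta-\sigma|\le1/\beta$, $|\sigma_\beta'|\le1$ and $|\sigma_\beta''|\le\beta$. Therefore, as $\beta\to\infty$, every node of $D^\beta$ converges uniformly to the corresponding node of $D$, with first derivatives $O(1)$ and second derivatives $O(\beta)$.

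\begin{lemma}[Integer part, after \cite{BMM}]\label{lem:floor}
Let $L\ge2$ be an integer and $\nu\in(0,\frac12)$. There is a ReLU network $\Fl$ of size $O(\log L)$ that equals $i$ on $[i+\nu,i+1-\nu]$ for $i=0,\dots,L$. On these intervals, $\Fl^\beta-i$ and its first two derivatives are exponentially small in $\beta$.
\end{lemma}
\begin{proof}
Let $\theta(t)=(\sigma(t+\nu/2)-\sigma(t-\nu/2))/\nu$. For $l=\lfloor\log_2L\rfloor,\dots,0$, compute $b_l=\theta(t-2^l)$ and replace $t$ by $t-2^lb_l$. Output $\sum_l2^lb_l$. The running value stays at distance at least $\nu$ from the integers, so the $b_l$ are the binary digits of $i$. Every argument of $\sigma$ has modulus at least $\nu/2$. For large $\beta$, the arguments of $\sigma_\beta$ thus have modulus at least $\nu/4$. There, $\sigma_\beta-\sigma$ and its first two derivatives are $O(\beta e^{-\beta\nu/4})$.
\end{proof}

We also use three elementary facts.
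\begin{itemize}
\item Any map from a finite set of integer vectors to integer vectors is a ReLU network with integer weights. Indeed, on integer vectors $\sigma(1-\|w-w'\|_1)$ is the indicator of $w=w'$.
\item The function $\sq_\beta(t)=4\beta^2\big(\sigma_1(t/\beta)+\sigma_1(-t/\beta)-2\sigma_1(0)\big)=8\beta^2\log\cosh\frac t{2\beta}$ is non-negative and tends to $t^2$ in $C^2$ on compact sets.
\item The soft minimum $-\beta^{-1}\log\sum_{s=1}^Ke^{-\beta U_s}$ is a softplus network of size $O(K)$ in the $U_s$. For two terms it equals $U_1-\sigma_\beta(U_1-U_2)$, and the operation is associative.
\end{itemize}

\section{Proof of Theorem \ref{thm:sim}}\label{app:sim}

\subsection{Rescaling and constants}

We use the variable $\xi=Nx$ and set
\[
F(\xi)=\frac NG f(\xi/N),\qquad R(x)=\frac GN V(Nx),
\]
where $V$ is to be constructed. Then $\nabla\Psi(x)=G\,\nabla(F+V)(\xi)$. On $[\delta N/2,N]^n$,
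\begin{equation}\label{eq:F}
\|\nabla F\|_\infty\le1,\qquad\|\nabla F(\xi)-\nabla F(\xi')\|_\infty\le\frac{\|\xi-\xi'\|_\infty}N,\qquad -I\preceq\nabla^2F\preceq I .
\end{equation}
Define, in this order,
\begin{gather*}
K=13Q+8,\quad\kappa=\frac{\delta^2}{12},\quad u=\frac1{6\lceil1/\gamma\rceil},\quad\Delta=\frac u{K+2},\quad Z=(N+1)^{11(c+1)},\quad\lambda=\frac\Delta Z,\\
r=\frac\lambda{20K},\quad v=\frac{8K}\kappa,\quad t_0=\frac\lambda{4v},\quad M=\frac{8N^2}{u\kappa^2t_0^2},\quad B=\frac{40nN^2M^2}{\kappa ur^2},\quad\varepsilon_0=\frac u{2NM}.
\end{gather*}
Note that $1/\lambda$ is an integer. Since $\delta\ge1/N$, we have $B\le(nQN^c/\gamma)^{O(1)}$. Using $e^{-t}\le2/t^2$ for the first inequality, the definitions give
\begin{equation}\label{eq:const}
\begin{gathered}
2Ne^{-\kappa Mt_0}\le\varepsilon_0,\qquad\frac{20MN}{\kappa B}\le\varepsilon_0,\qquad\frac2M+2\varepsilon_0\le\frac3M\le r,\\
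4\le v\le M\le B,\qquad 2v\le Br,\qquad vN+nMN^2\le Br^2 .
\end{gathered}
\end{equation}

\subsection{The intended trajectory}

Fix a safe input $(f,x^0)$ and put $\xi^0=Nx^0$. We describe points $z^1,\dots,z^K$ that the iterates should visit. The passage from $z^{s-1}$ to $z^s$ is called \emph{stage $s$}.

\paragraph{Roles of the pixels.}
Let $I_s=\{j:j\equiv s\bmod6\}$. For $1\le s<K$, let $j_s,j_s'\in\{1,\dots,6\}$ be congruent to $s+2$ and $s+4$ respectively. We call $j_s$ the \emph{clock} of stage $s$, and $C_{s+1}=\{j_s,j_s'\}$ the \emph{key} of stage $s+1$. Put $C_1=C_{K+1}=\emptyset$. Stage $K$ has no clock. Comparing residues shows that
\begin{equation}\label{eq:disj}
I_{s-1},\ I_s,\ C_s,\ C_{s+1}\quad\text{are pairwise disjoint.}
\end{equation}

\paragraph{The program.}
A \emph{record} is a vector $\omega=(w,\hat\zeta)\in\{0,\dots,N\}^{cn}\times\{0,\dots,N\}^n$. Stage $s$ produces a record $\omega^s$, starting with $\omega^1=(\lfloor\xi^0\rfloor,0,\dots,0)$. For $t=0,\dots,Q$, the subsequent stages are:
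\begin{itemize}
\item one \emph{compute} stage, which applies $\mathcal N_t$ and replaces $w$ by $w^t$;
\item six \emph{copy} stages, which leave the record unchanged;
\item if $t<Q$, six \emph{read} stages; a read stage $s$ replaces $\hat\zeta_j$ by $\lfloor\zeta_j(w)\rfloor$ for $j\in I_{s-1}$.
\end{itemize}
This makes $K$ stages in total.

\paragraph{Encoding.}
Each of the six groups has at least $n/11$ pixels. In each group, assign the $(c+1)n$ entries of a record to the pixels, with at most $11(c+1)$ entries per pixel. Let $\operatorname{code}_j(\omega)\in\{0,\dots,Z-1\}$ be the integer whose digits in base $N+1$ are the entries assigned to $j$. It is linear in $\omega$, and the codes of any one group determine $\omega$.

Starting from $p^0=\lfloor\xi^0\rfloor$ and $o^0=\lambda\mathbf 1$, define positions and offsets by
\[
p^s_j=\begin{cases}\omega^s_j&j\in I_s,\\p^{s-1}_j&\text{otherwise,}\end{cases}
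\qquad
o^s_j=\begin{cases}\lambda(1+\operatorname{code}_j(\omega^s))&j\in I_s,\\(s+1)\Delta&j\in C_{s+1},\\o^{s-1}_j&\text{otherwise.}\end{cases}
\]
Set $z^s=p^s-o^s$ for $s\ge1$, and $z^0=\xi^0$. For $s\ge1$ we have $z^s\in(\lambda\mathbb Z)^n$, and for $s\ge0$,
\begin{equation}\label{eq:off}
\delta N\le p^s_j\le N,\qquad\lambda\le o^s_j\le(s+1)\Delta\le u-\Delta .
\end{equation}
Moreover, $p^1=p^0$ and $p^K=Nq(w^Q)$. A compute stage and five copy stages update all six groups. Hence
\begin{equation}\label{eq:local}
p^{s-2}=p^{s-1}=p^s=Nq(w)\quad\text{if $s$ is a read stage with current word $w$.}
\end{equation}

\subsection{Decoding}

Let $\Omega_s$ be the set of $\xi\in[0,N]^n$ such that each $\xi_j$ is within $\lambda/4$ of the segment between $z^{s-1}_j$ and $z^s_j$. If $s$ is a read stage, we also require
\begin{equation}\label{eq:read}
|M(\xi_j-z^s_j)+\partial_jF(p^s)|\le4u/N\qquad(j\in I_{s-1}).
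\end{equation}
By \eqref{eq:off}, $\Omega_s\subset[\delta N/2,N]^n$.

Let $\ip(t)=\Fl(t+3u)$, with $\nu=u$ and $L=N$ in Lemma~\ref{lem:floor}. Then $\ip=i$ on $[i-2u,i+1-4u]$. Safety and \eqref{eq:off} give
\begin{equation}\label{eq:ip}
\ip(\xi_j)=p^s_j\qquad\text{for }\xi\in\Omega_s,\text{ provided }j\notin I_s\text{ or }s=1 .
\end{equation}

\begin{lemma}[Decoders]\label{lem:dec}
There are ReLU networks $D_1,\dots,D_K:\R^n\to\R^n$, independent of $(f,x^0)$ and of total size $O(S+c^2Qn\log(NQ/\gamma))$, such that $D_s=z^s$ on $\Omega_s$ for every safe input. Moreover, $D_{s,j}(\xi)=\ip(\xi_j)-s\Delta$ for $j\in C_s$ and all $\xi$.
\end{lemma}
\begin{proof}
The point $z^1$ is an affine function of $p^0$, which is given by \eqref{eq:ip}. Now let $s\ge2$. On $C_s$ use $\ip(\xi_j)-s\Delta$, and on $C_{s+1}$ use $\ip(\xi_j)-(s+1)\Delta$. For $j\notin I_s\cup C_s\cup C_{s+1}$ we have $z^s_j=z^{s-1}_j$. Therefore $z^s_j=\lambda\Fl(\xi_j/\lambda+\frac12)$, with $\nu=\frac14$ and $L=N/\lambda$.

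By \eqref{eq:disj}, the last case includes $I_{s-1}$. There,
\[
\operatorname{code}_j(\omega^{s-1})=(\ip(\xi_j)-z^s_j)/\lambda-1 .
\]
For an integer $0\le i<Z$, Lemma~\ref{lem:floor} with $\nu=1/(2N+2)$ computes $\lfloor i/(N+1)\rfloor$ from $(i+\frac12)/(N+1)$. Repeated division thus recovers $\omega^{s-1}$.

In a copy stage $\omega^s=\omega^{s-1}$. In a compute stage we apply $\mathcal N_t$. In a read stage we form, for $j\in I_{s-1}$,
\[
\frac{N-1}2\big(1-M(\xi_j-z^s_j)\big)+\frac{w_{cn}}N .
\]
By \eqref{eq:local} and \eqref{eq:read}, this number is within $2u$ of $\zeta_j(w)$, whose fractional part is at most $1-6u$. Applying $\ip$ gives $\lfloor\zeta_j(w)\rfloor$. In all cases we obtain $\omega^s$, and $z^s_j$ is affine in $\omega^s$ for $j\in I_s$.

Each stage uses $O(cn)$ networks from Lemma~\ref{lem:floor}, each of size $O(\log(N/\lambda))=O(c\log(NQ/\gamma))$. Each $\mathcal N_t$ is used once.
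\end{proof}

\subsection{The regularizer}

We smooth the decoders and round their outputs once more:
\[
\widetilde D_{s,j}=\lambda\Fl^\beta\big(D^\beta_{s,j}/\lambda+\tfrac12\big),\qquad\nu=\tfrac14,\quad L=N/\lambda .
\]
By Appendix~\ref{app:nets} and the chain rule, as $\beta\to\infty$,
\begin{equation}\label{eq:flat}
\widetilde D_{s,j}(\xi)\to D_{s,j}(\xi),\qquad\nabla\widetilde D_{s,j}(\xi)\to0,\qquad\nabla^2\widetilde D_{s,j}(\xi)\to0,
\end{equation}
uniformly over the $\xi\in[0,N]^n$ for which $D_{s,j}(\xi)\in\lambda\mathbb Z\cap[0,N]$.

Let $m_{s,j}=B$ for $j\in C_s$, and $m_{s,j}=M$ otherwise. Define
\begin{equation}\label{eq:V}
\begin{aligned}
U_s(\xi)&=-6sBr^2+v\,\xi_{j_s}+\frac12\sum_{j\ne j_s}m_{s,j}\sq_\beta\big(\xi_j-\widetilde D_{s,j}(\xi)\big),\\
V&=-\frac1\beta\log\sum_{s=1}^Ke^{-\beta U_s}.
\end{aligned}
\end{equation}
For $s=K$ the linear term is omitted and the sum runs over all $j$. The function $V$ is a softplus network of the required size. Let $\bar U_s$ be the quadratic function obtained from $U_s$ by replacing each $\sq_\beta(\xi_j-\widetilde D_{s,j}(\xi))$ with $(\xi_j-z^s_j)^2$.

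We say that $\xi$ is \emph{late} in stage $s$ if $s<K$ and $\xi_{j_s}\le z^s_{j_s}+5r$. We say that $\xi$ is \emph{regular} for stage $s$ if
\begin{itemize}
\item $\xi\in\Omega_s$ and $|\xi_j-z^s_j|\le2r$ for $j\in C_s$;
\item $\xi\in\Omega_{s+1}$ in case $\xi$ is late.
\end{itemize}

\begin{lemma}[At most two potentials are active]\label{lem:active}
For $\beta$ large enough, independently of the safe input, the following holds at every $\xi$ that is regular for stage $s$. There is $\pi\in[0,1]$, with $\pi=0$ unless $\xi$ is late, such that
\begin{equation}\label{eq:grad}
\big\|\nabla V-(1-\pi)\nabla\bar U_s-\pi\nabla\bar U_{s+1}\big\|_\infty\le u/N,\qquad\nabla^2V\preceq(B+1)I .
\end{equation}
If $s=K$, then also $\nabla^2V\succeq(M-1)I$. These conclusions persist under small $C^2$ perturbations of $V$.
\end{lemma}
\begin{proof}
All $o(1)$ terms refer to $\beta\to\infty$ and are uniform. By Lemma~\ref{lem:dec} and \eqref{eq:flat}, the value, gradient and Hessian of $U_s$ at $\xi$ are those of $\bar U_s$ up to $o(1)$. The same holds for $U_{s+1}$ if $\xi$ is late. The key contributes at most $4Br^2$ to $\bar U_s$, so \eqref{eq:const} gives
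\[
U_s(\xi)\le(-6s+5)Br^2+o(1).
\]
We compare this with the other potentials, using that all their non-constant terms are non-negative.
\begin{itemize}
\item If $l<s$, then $U_l(\xi)\ge(-6s+6)Br^2$.
\item If $l\ge s+2$, the two pixels of $C_l$ lie in different groups, so one of them, $j$, is outside $I_s$. By \eqref{eq:ip}, $D_{l,j}(\xi)=p^s_j-l\Delta$. By \eqref{eq:off}, $\xi_j\ge p^s_j-(s+1)\Delta-\lambda/4$. Thus $\xi_j-D_{l,j}(\xi)\ge\lambda$, and
\[
U_l(\xi)\ge-6KBr^2+\tfrac12B\lambda^2-o(1)\ge-o(1).
\]
\item If $l=s+1$ and $\xi$ is not late, then $D_{l,j_s}(\xi)=z^s_{j_s}$. Therefore $U_l(\xi)\ge(-6s-6+\frac{25}2)Br^2-o(1)$.
\end{itemize}
In each case $U_l(\xi)\ge U_s(\xi)+Br^2-o(1)$, so the weight $\pi_l=e^{-\beta U_l}/\sum_{l'}e^{-\beta U_{l'}}$ is exponentially small in $\beta$. The first two derivatives of all the $U_l$ grow at most polynomially in $\beta$ on $[0,N]^n$. Finally,
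\[
\nabla V=\sum_l\pi_l\nabla U_l,\qquad
\nabla^2V=\sum_l\pi_l\nabla^2U_l-\beta\sum_l\pi_l(\nabla U_l-\nabla V)(\nabla U_l-\nabla V)^\top .
\]
Take $\pi=\pi_{s+1}$ if $\xi$ is late, and $\pi=0$ otherwise. The gradient error in \eqref{eq:grad} is then $o(1)$, and $\nabla^2V\preceq(B+o(1))I$. If $s=K$, all weights but one are exponentially small, so $\nabla^2V=\nabla^2\bar U_K+o(1)$.
\end{proof}

We fix an integer $\beta$ as in the lemma. This completes the definition of $R$.

\subsection{The dynamics}

\begin{proposition}\label{prop:dyn}
Let the input be safe and put $W=F+V$. Consider any recursion
\begin{equation}\label{eq:rec}
\xi^{k+1}_j=\xi^k_j-\eta_kd^k_j\,\partial_jW(\xi^k),\qquad0<\eta_k\le\frac1{6B},\quad d^k_j\in[\kappa,1],\quad\sum_k\eta_k=\infty .
\end{equation}
\begin{enumerate}
\item Every iterate lies in $[\delta N/2,N]^n$ and satisfies $\|\nabla W(\xi^k)\|_\infty\le2BN$ and $\nabla^2W(\xi^k)\preceq(B+2)I$.
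\item If $\sum_{i<k}\eta_i\ge1$, then $\|\xi^k-p^K\|_\infty\le u$.
\item The iterates converge to a point of $(0,N)^n$ where $\nabla W=0$ and $\nabla^2W\succ0$. The convergence is linear for constant steps.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $k_1=0$. For $s<K$, let $k_{s+1}$ be the first $k\ge k_s$ with $\xi^k_{j_s}\le z^s_{j_s}+r$, and put $k_{K+1}=\infty$. Define the intervals
\[
J^s_j=\{e\in\R:|Me+\partial_jF(p^s)|\le2u/N\}.
\]
We prove by induction on $s$ that $k_s$ is finite, that
\begin{equation}\label{eq:H}
\begin{gathered}
\|\xi^{k_s}-z^{s-1}\|_\infty\le r,\\
\dist(\xi^{k_s}_j-z^s_j,J^s_j)\le2\varepsilon_0\quad\text{for }j\in I_{s-1},\text{ if $s$ is a read stage,}
\end{gathered}
\end{equation}
and that $\xi^k$ is regular for stage $s$ when $k_s\le k<k_{s+1}$. For $s=1$, \eqref{eq:H} is trivial.

Assume \eqref{eq:H} for some $s$, and write $e^k=\xi^k-z^s$. Fix a finite $k$ with $k_s\le k\le k_{s+1}$, and suppose that $\xi^i$ is regular for $k_s\le i<k$. Let $\pi^i$ be the corresponding weights from Lemma~\ref{lem:active}, and let $t=\sum_{k_s\le i<k}\eta_i$ be the elapsed time. Steps 1--3 estimate $\xi^k$.

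\paragraph{Step 1: the clock, for $s<K$.}
Let $j=j_s$. By \eqref{eq:off} and \eqref{eq:H}, we have $\lambda\le\Delta-r\le e^{k_s}_j\le2$. Since $j\in C_{s+1}$, we have $z^{s+1}_j=z^s_j$. Hence \eqref{eq:F} and \eqref{eq:grad} give
\[
\big|\partial_jW(\xi^i)-(1-\pi^i)v-\pi^iBe^i_j\big|\le2 .
\]
Here $e^i_j>r$, and $\pi^i=0$ unless $e^i_j\le5r$. By \eqref{eq:const},
\[
\tfrac12(v+\pi^iBr)\le\partial_jW(\xi^i)\le6Br,\qquad\partial_jW(\xi^i)\le2v\ \text{ if }\pi^i=0 .
\]
The clock therefore decreases at each step, by at most $r$, so $0<e^k_j\le e^{k_s}_j$. Summing the lower bound over all steps, and then over the late steps only, gives
\begin{equation}\label{eq:time}
t\le\frac4{\kappa v},\qquad\sum_{k_s\le i<k}\eta_i\pi^i\le\frac{10}{\kappa B}.
\end{equation}
To reach the first late iterate, the clock must travel at least $\lambda-5r\ge\lambda/2$, at speed at most $2v$. Thus
\begin{equation}\label{eq:late}
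t\ge t_0\quad\text{if $\xi^k$ is late.}
\end{equation}
For $s=K$ all $\pi^i$ vanish, so the second bound in \eqref{eq:time} still holds.

\paragraph{Step 2: the other pixels.}
Let $j$ be any pixel other than the clock. At $\xi^i$ we can write
\[
(1-\pi^i)\partial_j\bar U_s+\pi^i\partial_j\bar U_{s+1}=m\,e^i_j+\pi^ig,\qquad m\in[M,B],\quad|g|\le2MN,
\]
with $m=M$ if $j\notin C_s\cup C_{s+1}$. This is immediate if $\pi^i=0$. Otherwise there are two cases.
\begin{itemize}
\item If $j$ is the clock of stage $s+1$, take $m=(1-\pi^i)m_{s,j}+\pi^iM$ and $g=v-Me^i_j$.
\item If not, take $m=(1-\pi^i)m_{s,j}+\pi^im_{s+1,j}$ and $g=m_{s+1,j}(z^s_j-z^{s+1}_j)$. This $g$ vanishes on $C_{s+1}$, the only place where $m_{s+1,j}=B$.
\end{itemize}
With $a=\eta_id^i_jm\in[\eta_i\kappa M,1]$, the recursion becomes
\[
e^{i+1}_j=(1-a)e^i_j+a\,b^i-\eta_id^i_j\pi^ig,\qquad\text{where }|m\,b^i+\partial_jF(\xi^i)|\le u/N .
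\]
Suppose that an interval $J$ contains all the $b^i$. Convexity of $\dist(\cdot,J)$, \eqref{eq:time} and \eqref{eq:const} then yield
\begin{equation}\label{eq:contr}
\dist(e^k_j,J)\le e^{-\kappa Mt}\dist(e^{k_s}_j,J)+\varepsilon_0 .
\end{equation}
The term $\varepsilon_0$ can be omitted if all $\pi^i$ vanish.

We always have $|b^i|\le2/M$. Take first for $J$ the convex hull of $e^{k_s}_j$ and $[-2/M,2/M]$, and then $J=[-2/M,2/M]$. By \eqref{eq:H} and \eqref{eq:const},
\begin{equation}\label{eq:tube}
\begin{gathered}
\xi^k_j\text{ is within $2r$ of the segment between $z^{s-1}_j$ and $z^s_j$,}\\
|e^k_j|\le r\quad\text{if }t\ge t_0 .
\end{gathered}
\end{equation}
By Step 1, the first line also holds for the clock.

We next check that $\xi^k_j\le N$ for all $j$. For $s\ge2$ this follows from \eqref{eq:tube}, because $z^{s-1}_j,z^s_j\le N-\lambda$. For $s=1$ the clock decreases. The other pixels satisfy $\xi^k_j\le\max(\xi^0_j,z^1_j+2/M)$ as long as all $\pi^i$ vanish. Afterwards they satisfy $\xi^k_j\le z^1_j+r$, by \eqref{eq:late} and \eqref{eq:tube}.

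\paragraph{Step 3: the readings.}
Suppose that $s$ or $s+1$ is a read stage. By \eqref{eq:off} and \eqref{eq:local}, $\|\xi^i-p^s\|_\infty\le u$. For $j\in I_{s-1}\cup I_s$ we have $m=M$ by \eqref{eq:disj}, so \eqref{eq:F} gives $b^i\in J^s_j$. We apply \eqref{eq:contr} with this interval.
\begin{itemize}
\item If $s$ is a read stage and $j\in I_{s-1}$, then \eqref{eq:H} gives $\dist(e^k_j,J^s_j)\le3\varepsilon_0$. This implies \eqref{eq:read}, since $3M\varepsilon_0\le2u/N$.
\item If $s+1$ is a read stage, $j\in I_s$ and $t\ge t_0$, then $\dist(e^k_j,J^s_j)\le2Ne^{-\kappa Mt_0}+\varepsilon_0\le2\varepsilon_0$. Here $z^{s+1}_j=z^s_j$ and $J^{s+1}_j=J^s_j$, so \eqref{eq:read} holds for stage $s+1$.
\end{itemize}

\paragraph{Step 4: closing the induction.}
Steps 1--3 show that $\xi^k\in\Omega_s$. On $C_s$ we have $z^{s-1}=z^s$, so \eqref{eq:tube} gives $|e^k_j|\le2r$ there. If $\xi^k$ is late, then $t\ge t_0$ and $\|e^k\|_\infty\le5r\le\lambda/4$. Together with Step 3, this gives $\xi^k\in\Omega_{s+1}$. Hence $\xi^k$ is regular, and by induction on $k$ the estimates hold throughout the stage.

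For $s<K$, \eqref{eq:time} and $\sum\eta_k=\infty$ show that $k_{s+1}$ is finite. The iterate $\xi^{k_{s+1}}$ is late, and its clock is within $r$ of $z^s_{j_s}$. Thus \eqref{eq:tube} and Step 3 give \eqref{eq:H} for $s+1$. This completes the induction. The first assertion of the proposition now follows from \eqref{eq:F} and \eqref{eq:grad}.

\paragraph{Step 5: convergence.}
The first $K-1$ stages take total time at most $4K/(\kappa v)=\frac12$. After a further time $t_0\le\frac12$, all iterates lie in the cube
\[
\mathcal B=\{\xi:\|\xi-z^K\|_\infty\le r\}\subset(0,N)^n .
\]
With \eqref{eq:off}, this proves the second assertion.

Every point of $\mathcal B$ is regular for stage $K$, so $(M-2)I\preceq\nabla^2W\preceq(B+2)I$ on $\mathcal B$. On the faces $\xi_j=z^K_j\pm r$ we have $\pm\partial_jW\ge Mr-2>0$. The minimizer $\xi^\infty$ of $W$ on $\mathcal B$ is therefore interior. For iterates in $\mathcal B$, the descent lemma and strong convexity give
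\[
W(\xi^k)-W(\xi^{k+1})\ge\tfrac12\kappa\eta_k\|\nabla W(\xi^k)\|_2^2\ge\kappa\eta_k(M-2)\big(W(\xi^k)-W(\xi^\infty)\big).
\]
This proves the third assertion.
\end{proof}

\subsection{Return to Mirror Descent}

Set $\bar\tau=1/(12GBN)$, which has the stated order, and let $\tau\le\bar\tau$. Before projection, a step of \eqref{eq:md} has the form \eqref{eq:rec} with
\[
\eta_k=2\tau NG\le\frac1{6B},\qquad d^k_j=\frac{(x^k_j)^2}{2\big(1+\tau x^k_j\partial_j\Psi(x^k)\big)} .
\]
Suppose that $\xi^0,\dots,\xi^k$ begin a recursion \eqref{eq:rec}. Proposition~\ref{prop:dyn} gives $x^k\in[\delta/2,1]^n$ and $\tau\|\nabla\Psi(x^k)\|_\infty\le\frac16$. Hence the denominators are positive and $d^k_j\in[\kappa,1]$. The unprojected point is then the next iterate of such a recursion, so it lies in the box and the projection does nothing. By induction, Proposition~\ref{prop:dyn} applies to the whole forward pass. Since $\eta_k\ge\tau$, it yields all the claims except \eqref{eq:bt}.

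Each point between $\xi^k$ and $\xi^{k+1}$ is an iterate of a recursion \eqref{eq:rec} with a shorter $k$-th step. Hence $\nabla^2\Psi\preceq GN(B+2)I\preceq\tau^{-1}I$ on the segment $[x^k,x^{k+1}]$. Moreover, $\tau\nabla\Psi(x^k)=\nabla h(x^k)-\nabla h(x^{k+1})$. It follows that
\[
\tau\big(\Psi(x^k)-\Psi(x^{k+1})\big)\ge D_h(x^{k+1},x^k)+D_h(x^k,x^{k+1})-\tfrac12\|x^{k+1}-x^k\|_2^2 .
\]
Since $h$ is $1$-strongly convex on $(0,1]^n$, this implies \eqref{eq:bt}. \qed

\section{Remaining proofs}\label{app:rest}

We use two observations about Definition~\ref{def:scheme}.
\begin{enumerate}
\item[(O1)] Given $w$, the integer $\lfloor\zeta_j(w)\rfloor$ locates $\partial_jf(q(w))$ in an interval of length $2G/(N-1)\le4G/N$.
\item[(O2)] Fix $f$ and the query point, and let $w_{cn}$ be uniform on $\{0,\dots,N-1\}$. Then $\zeta_j(w)$ has fractional part greater than $1-1/N$ with probability at most $1/N$, because its $N$ possible values are equally spaced modulo $1$. The same bound holds for $Nx^0_j$ when $x^0$ is uniform.
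\end{enumerate}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
We use the one-row operators $Ax=\alpha x_1$ with $0<\alpha\le4$. Given the count $y$, the posterior mean is $(m_y(\alpha),\frac12,\dots,\frac12)$, where $m_y(\alpha)$ is the mean of the density proportional to $t^ye^{-\alpha t}$ on $[0,1]$. The derivative of $m_y$ is minus a variance, so $m_y$ is continuous and strictly decreasing. We have
\[
m_0(0)=\tfrac12,\qquad m_1(2)=\frac{e^2-5}{e^2-3}>\tfrac12,\qquad m_1(4)<\tfrac12 .
\]
The last inequality holds because the untruncated Gamma law has mean $\frac12$. Choose $\alpha^*\in(2,4)$ with $m_1(\alpha^*)=\frac12$, and put $c_0=(\alpha^*-2)/2$. For small $t>0$, choose $\alpha_t$ with $m_0(\alpha_t)=\frac12-t$. Then $\alpha_t\to0$ as $t\to0$.

Consider the observations $(\alpha,y)=(\alpha_t,0)$ and $(\alpha^*,1)$. Each has probability at least $e^{-4}$ under its operator. Up to a constant, the second fidelity minus the first is
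\[
\varphi(x_1)=(\alpha^*-\alpha_t)x_1-\log x_1 .
\]
There is an absolute $t_1\in(0,\frac18)$ such that, for $t\le t_1$, we have $\alpha_t\le4$ and $\varphi'\ge c_0$ on $[\frac12-2t,\frac12+2t]$.

Suppose that possible outputs $x,x'$ for these observations lie within Euclidean distance $t/4$ of the respective posterior means. They are interior points, so in the second case of the proposition they are critical points of $\rho$-weakly convex energies. In both cases, with $\rho=0$ in the first, each energy is at most $\frac\rho2\|x-x'\|_2^2$ larger at its own output than at the other one. Adding the two inequalities gives
\[
c_0t/2\le\varphi(x'_1)-\varphi(x_1)\le\rho\|x-x'\|_2^2\le4\rho t^2 .
\]
This is false for $t=\min(t_1,c_0/9)/(1+\rho)$. For one of the two observations, every possible output is therefore farther than $t/4$ from the posterior mean. The corresponding excess risk is at least $e^{-4}t^2/16$. \qed

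\subsection{Proof of Corollary \ref{cor:unroll}}\label{app:unroll}
Let $N$ be the least multiple of $1/\delta$ with $N\varepsilon\ge\max(4\Lambda G+1,\,n(Q+1))$, and let $\gamma=1/N$. Then $N\le H^{O(1)}$. We use $c+2$ channels. The first $c$ hold the current state, multiplied by $N$ and rounded down. The next one stores $\lfloor Nx^0\rfloor$. The final entry of the word equals $\lfloor Nx^0_t\rfloor$ at the $t$-th query.

The network $\mathcal N_t$ estimates the gradient by (O1), applies $\Phi_t$, and rounds down. It has finitely many inputs, so $\Fl(\cdot+\nu)$ performs this rounding exactly when $\nu$ is small enough. The total size is $O(S+cQn\log N)$. By stability, the output is within $4\Lambda G/N$ of $\bar q^{\,Q}$.

The $t$-th query point depends on $x^0$ only through $x^0_1,\dots,x^0_{t-1}$. By (O2), the input is unsafe with probability at most $n(Q+1)/N\le\varepsilon$. Also, $x^0\notin[\delta,1]^n$ with probability at most $n\delta$. Theorem~\ref{thm:sim} concludes the proof. \qed

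\subsection{Proof of Theorem \ref{thm:closure}}\label{app:closure}
Since $\nabla f$ is continuous, its value at a $\mathcal G$-measurable point is $\mathcal G$-measurable. Thus all iterates and $x^\infty$ are $\mathcal G$-measurable. The second statement makes $T$ a limit in probability of such vectors, which implies the first.

Conversely, assume the first statement. Enumerate the dyadic points $q_1,q_2,\dots$ of $(0,1]^n$. By continuity, $x^0$ and the $\nabla f(q_t)$ generate $\mathcal G$. We apply martingale convergence, and then the density of bounded Lipschitz functions in $L^1$ of a Borel probability measure. This gives $Q$ and a Lipschitz map $\Phi$ with values in $[0,1]^n$ such that
\[
\mathbb P\Big(\big\|T-\Phi\big(x^0,\nabla f(q_1),\dots,\nabla f(q_Q)\big)\big\|_\infty>\varepsilon/4\Big)\le\varepsilon/4 .
\]
Choose a power of two $\delta\le\varepsilon/4$ such that $q_1,\dots,q_Q\in[\delta,1]^n$ and $\mathbb P(x^0\notin[\delta,1]^n)\le\varepsilon/4$. Choose an integer $G$ with $\mathbb P(f\notin\mathcal F(\delta,G))\le\varepsilon/4$. Choose a power of two $N\ge1/\delta$ such that $Nq_1,\dots,Nq_Q$ are integer vectors and $4G\operatorname{Lip}(\Phi)/N\le\varepsilon/4$, with the Lipschitz constant taken for the sup norms.

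Consider the scheme with $c=Q+3$ and $w_{cn}=0$ that stores $\lfloor Nx^0\rfloor$ and the rounded readings at $q_1,\dots,q_Q$. It evaluates $\Phi$ at the resulting estimates of its arguments and outputs $\max(\delta,\lfloor N\Phi\rfloor/N)$. All its maps have finite domains, so they are ReLU networks with integer weights. By (O1), outside the three exceptional events the output is within $3\varepsilon/4$ of $T$.

On $\{f\in\mathcal F(\delta,G)\}$, the event that the input is not $\gamma$-safe decreases to the empty set as $\gamma\downarrow0$. Fix $\gamma$ for which it has probability at most $\varepsilon/4$, and apply Theorem~\ref{thm:sim}. Since $1/N\le\varepsilon/4$, the second statement follows. All the constants of Appendix~\ref{app:sim} are rational for these choices, and so are the weights of $R$. \qed

\subsection{Proof of Proposition \ref{prop:unif}}\label{app:unif}
The set of pairs $(\vartheta,\vartheta')$ with $\|T(\vartheta)-T(\vartheta')\|_\infty\ge\varepsilon/2$ is compact. By assumption, it is covered by the open sets
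\[
\{(\vartheta,\vartheta'):\|\nabla f_\vartheta(q)-\nabla f_{\vartheta'}(q)\|_\infty>\chi\},\qquad q\in(0,1]^n\text{ dyadic},\quad\chi>0 .
\]
Hence there are dyadic points $q_1,\dots,q_Q$ and $\chi>0$ such that
\begin{equation}\label{eq:sep}
\max_t\|\nabla f_\vartheta(q_t)-\nabla f_{\vartheta'}(q_t)\|_\infty\le\chi\quad\Longrightarrow\quad\|T(\vartheta)-T(\vartheta')\|_\infty<\varepsilon/2 .
\end{equation}
Choose a power of two $\delta\le\varepsilon/(4n)$ with all $q_t\in[\delta,1]^n$. By compactness, there is $G$ such that $f_\vartheta\in\mathcal F(\delta,G)$ for all $\vartheta$. Choose a power of two $N\ge1/\delta$ such that the $Nq_t$ are integer vectors, $4G/N\le\chi$ and $n(Q+1)/N\le\varepsilon/2$. Put $\gamma=1/N$.

Consider the scheme with $c=Q+2$ that sets $w_{cn}=\lfloor Nx^0_1\rfloor$ and stores the rounded readings at $q_1,\dots,q_Q$. From a finite table, it selects some $\vartheta'\in\Theta$ that gives the same rounded readings for this value of $w_{cn}$; the choice is arbitrary if there is none. It outputs $\max(\delta,\lfloor NT(\vartheta')\rfloor/N)$. On the input $f_\vartheta$, (O1) and \eqref{eq:sep} show that this output is within $\varepsilon/2+\delta$ of $T(\vartheta)$.

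For each fixed $\vartheta$, (O2) shows that the input is safe and $x^0\in[\delta,1]^n$ with probability at least $1-n(Q+1)/N-n\delta\ge1-\varepsilon$. On this event Theorem~\ref{thm:sim} applies, and the total error is at most $\varepsilon/2+\delta+1/N\le\varepsilon$. \qed

\end{document}
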